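# Stable Plateaus of Quasi-Convex-Concave Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A convex-concave function $\varphi(x,y)$ becomes strictly convex-concave when $\varepsilon(|x|^2-|y|^2)$ is added to it. In the setting of Sion's minimax theorem [8] this device is not available, since sums of quasiconvex functions need not be quasiconvex. The decomposition schemes of Oettli [6] are formulated in Sion's setting, and they use two nondegeneracy hypotheses. The deletion of auxiliary points requires that $\varphi(x,\cdot)$ have only one maximizer. The regularization of the subprograms, which goes back to [1], requires that a point which the regularized subprogram cannot improve be a saddle point; in [6] this is secured by convexity, by pseudoconvexity, or by the absence of non-global local minima. We ask whether these hypotheses can be enforced by any uniformly small perturbation which keeps $\varphi$ quasi-convex-concave.

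For functions of one vector variable there is no difficulty. Approximation results going back to Kannai [3] and Mas-Colell [5] show that a continuous quasiconvex function on a compact convex set is a uniform limit of increasing transforms of smooth, strongly convex functions, although it need not be a transform of a convex function itself [2]. For zero-sum games, generic uniqueness of the solution has been proved in [4], and approximations preserving convexity-concavity are studied in [10]. We know of no earlier result which decides the question when quasiconvexity in $x$ and quasiconcavity in $y$ must both be preserved.

We consider continuous quasi-convex-concave functions on a product of convex bodies $X\subset\mathbb R^d$, $Y\subset\mathbb R^e$, with the uniform norm. The two hypotheses behave in opposite ways. In all dimensions the typical function has unique maximizers in $y$ and unique minimizers in $x$ (theorem 3). But if $d,e\ge2$, then *the typical function is locally constant on a dense open subset of $X\times Y$*, like the Cantor function (theorem 2). The condition $d,e\geq 2$ is sharp. Under it, Weierstrass approximation fails within Sion's class, and the hypothesis on the regularization holds only on a nowhere dense set, for each fixed lower semicontinuous regularizing function which vanishes exactly on the diagonal (theorem 4).

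Throughout, quasi-convex-concave means that all sets $\{x\mid\varphi(x,y)\le t\}$ and $\{y\mid\varphi(x,y)\ge t\}$ are convex. A *plateau* of $\varphi$ is a nonempty open set on which $\varphi$ is constant. A property is *typical* iff it holds on a dense $G_\delta$ set. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $X\times Y$.

## 2. Preliminaries

Our standing assumption is

(H) $X\subset\mathbb R^d$ and $Y\subset\mathbb R^e$ $(d,e\ge1)$ are compact convex sets with nonempty interior.

Let $\mathcal Q$ be the set of continuous quasi-convex-concave functions on $X\times Y$. It is closed under uniform limits, so Baire's theorem applies to it. For $\varphi\in\mathcal Q$ put
$$M(x):=\max_{y\in Y}\varphi(x,y),\qquad m(y):=\min_{x\in X}\varphi(x,y).$$
Sion's theorem [8] gives $\min M=\max m$, and it remains valid on any product of nonempty compact convex subsets. By *exchanging the variables* we mean passing to the function $(y,x)\mapsto-\varphi(x,y)$.

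For a subset $A$ of a product of two convex sets we write
$$A(y):=\{x\mid(x,y)\in A\},\qquad A^c(x):=\{y\mid(x,y)\notin A\}.$$
We call $A$ a *Sion set* iff all these sections are convex. A function is quasi-convex-concave iff all the sets $\{\varphi\le t\}$ are Sion sets.

Let $A$ be a Sion set, let $K$ be any set of pairs $(x,u)$, and define $\tilde A$ by
$$\tilde A(y):=\{x\mid (x,u)\in K\text{ for some }u\in A(y)\}.\tag{1}$$
Then $\tilde A^c(x)=\bigcap\{A^c(u)\mid(x,u)\in K\}$ is convex. So $\tilde A$ is a Sion set as soon as the sets (1) are convex, for instance if $K$ is convex. Exchanging the variables, we see that we may replace every $A^c(x)$ by its $\rho$-neighbourhood. The resulting Sion sets increase as $\rho\downarrow0$. Hence we may also replace every $A^c(x)$ by its closure.

Continuity will be restored by means of the level sum of quasiconvex analysis [7], applied in both variables.

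**Lemma 1.** Let $\varphi:X\times Y\to[-c,c]$ be quasi-convex-concave, not necessarily continuous, and let $\rho>0$. Then there is a Lipschitz quasi-convex-concave function $\varphi_\rho$ on $\mathbb R^d\times\mathbb R^e$ whose value at any $(x,y)\in X\times Y$ lies between the infimum and the supremum of $\varphi(u,w)$ over $|u-x|\le\rho$, $|w-y|\le\rho$.

Proof. With $L:=2c/\rho$ set
$$\varphi'(x,w):=\inf_{u\in X}\max\{\varphi(u,w),\,L|x-u|-c\},$$
$$\varphi_\rho(x,y):=\sup_{w\in Y}\min\{\varphi'(x,w),\,c-L|y-w|\}.$$
The maximum in the first line is quasiconvex in $(x,u)$ and quasiconcave in $w$. Hence $\varphi'$ is quasi-convex-concave, and by the symmetric argument so is $\varphi_\rho$. The latter is $L$-Lipschitz in each variable. For $(x,y)\in X\times Y$, comparison with $u=x$ and $w=y$ shows that points with $|u-x|>\rho$ or $|w-y|>\rho$ may be omitted, and it gives the stated bounds. q.e.d.

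In particular, the restrictions of Lipschitz quasi-convex-concave functions on the whole space are dense in $\mathcal Q$.

## 3. Closed staircases

A quasi-convex-concave function cannot decrease when $x$ moves away from a point of smaller value, nor when $y$ moves towards a point of larger value. If a sequence of such moves returns to its start, the function is constant along it. The cyclic arrangement of segments below is modelled on Tartar's configuration for separately convex functions [9].

Let $A\subset A'$ be Sion sets in $X\times Y$. A *closed staircase* for $(A,A')$ consists of points $x^i,a^i\in\operatorname{int}X$ and $y^i,b^i\in\operatorname{int}Y$, with $i$ taken modulo 4, such that
$$x^i\in\,]a^i,x^{i+1}[\,,\qquad y^{i+1}\in\,]y^i,b^i[\,,\tag{2}$$
$$(a^i,y^i)\in\operatorname{int}A,\qquad(x^{i+1},b^i)\notin\operatorname{cl}A',\qquad(x^0,y^0)\in\operatorname{int}A'\setminus\operatorname{cl}A.\tag{3}$$
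Given $\varphi$ and a level $t$, we say that a set *fits within $\varepsilon$* iff $\varphi\le t+\varepsilon$ on the set and $\varphi\ge t-\varepsilon$ on its complement.

**Lemma 2.** Let $(A,A')$ have a closed staircase. Then $(x^0,y^0)$ has an open product neighbourhood $P$ with the following property. If $\varphi\in\mathcal Q$, $t\in\mathbb R$ and $\varepsilon>0$ are such that $A$ and $A'$ fit within $\varepsilon$, then there is a Lipschitz $\varphi_1\in\mathcal Q$ with $\|\varphi_1-\varphi\|\le3\varepsilon$ such that every quasi-convex-concave $\psi$ with $\|\psi-\varphi_1\|<\varepsilon/2$ is constant on $P$ and satisfies $\psi(a^0,y^0)<\psi(x^0,y^0)$.

Proof. Fix small closed balls about the points in (3) on which the same relations hold. Define
$$\varphi_0:=\begin{cases}\min\{\varphi,t-\varepsilon\}&\text{on }A,\\ t&\text{on }A'\setminus A,\\ \max\{\varphi,t+\varepsilon\}&\text{outside }A'.\end{cases}$$
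Each set $\{\varphi_0\le\lambda\}$ equals $\{\varphi\le\lambda\}$, $A$ or $A'$. So $\varphi_0$ is quasi-convex-concave, and $\|\varphi_0-\varphi\|\le2\varepsilon$. Lemma 1 with small $\rho$ turns $\varphi_0$ into a function $\varphi_1$ with $\|\varphi_1-\varphi\|\le3\varepsilon$, which on the three kinds of balls is $\le t-\varepsilon$, $\ge t+\varepsilon$ and $=t$, respectively.

Let $\psi$ be as stated, and let $\bar\psi$ be its truncation to the interval $[t-\varepsilon/2,t+\varepsilon/2]$. Then $\bar\psi$ is quasi-convex-concave. It takes its least value on the balls about $(a^i,y^i)$ and its greatest value on the balls about $(x^{i+1},b^i)$.

By (2) there are open product neighbourhoods $P_i$ of $(x^i,y^i)$, depending only on the staircase and the balls, such that for $(x,y)\in P_i$ and $(x',y')\in P_{i+1}$ we have $x\in[a,x']$ and $y'\in[y,b]$, with $(a,y)$ and $(x',b)$ in the respective balls. Therefore
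$$\bar\psi(x,y)\le\max\{\bar\psi(a,y),\bar\psi(x',y)\}=\bar\psi(x',y)=\min\{\bar\psi(x',y),\bar\psi(x',b)\}\le\bar\psi(x',y').$$
Thus $\sup_{P_i}\bar\psi\le\inf_{P_{i+1}}\bar\psi$ for all $i$, and $\bar\psi$ is constant on $P:=P_0$. Since $|\psi(x^0,y^0)-t|<\varepsilon/2$, the truncation is inactive on $P$. Finally $\psi(a^0,y^0)<t-\varepsilon/2<\psi(x^0,y^0)$. q.e.d.

**Example.** We construct a closed staircase in $\mathbb R^2\times\mathbb R^2$. For $i=0,1$ take the following points and half-planes.

| $i$ | $x^i$ | $a^i$ | $y^i$ | $b^i$ | $V_i$ |
|---|---|---|---|---|---|
| 0 | $(-8,-5)$ | $(-17,-17)$ | $(1,0)$ | $(9,6)$ | $7y_1+12y_2\le8$ |
| 1 | $(-2,3)$ | $(-7,7)$ | $(5,3)$ | $(-3,-1)$ | $-4y_1+y_2\le-16$ |

The objects with index $i+2$ arise from those with index $i$ by changing the sign of the first coordinate. Condition (2) holds because
$$5x^0=2a^0+3x^1,\quad3x^1=2a^1+x^2,\quad2y^1=y^0+b^0,\quad4y^2=y^1+3b^1.$$
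Put $a^*:=(0,-17)$, $V_*:=\{y\mid3y_2\le-4\}$, and
$$G_i:=\operatorname{conv}\{0,a^*,a^i\},\qquad F_j:=\operatorname{conv}\{a^*,a^1,a^3,a^j\}\quad(j=0,2).$$
Then $R:=F_0\cup F_2$ is the trapezoid with vertices $a^0,\dots,a^3$, and $F_j\supset G_j\cup G_1\cup G_3$. Let $G^+$ denote the closed $\frac1{20}$-neighbourhood of a set $G$, and define
$$D:=(R^+\times V_*)\cup\bigcup_{i=0}^3(G_i^+\times V_i),\qquad D':=D\cup(F_0^+\times V_0)\cup(F_2^+\times V_2).\tag{4}$$

These are Sion sets. Indeed, the sections of their complements are intersections of half-planes. On $V_0\cap V_1$ and on $V_2\cap V_3$ we have $55y_2\le-80$, and on $V_1\cap V_3$ we have $y_2\le-16$. So these three intersections lie in $V_*$. Hence a nonempty section $D(y)$ is $G^+$, where $G$ is $R$, a single $G_i$, or one of
$$G_0\cup G_2,\qquad G_0\cup G_3,\qquad G_1\cup G_2.$$
These unions are triangles, since $a^*\in[a^0,a^2]$, $0\in[a^0,a^3]$ and $0\in[a^1,a^2]$. A section $D'(y)$ is $R^+$, $F_0^+$, $F_2^+$ or $D(y)$.

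We check (3) in a stronger form, which will be needed in section 4. Since $y^i\in\operatorname{int}V_i$, we have $(a^i,y^i)\in\operatorname{int}D$. The points $y^0,b^i$ lie on none of the five boundary lines, so the sections are constant near them. Let $C:=\{x\mid x_2\le-13|x_1|\}$.

a) $y^0$ lies only in $V_0$ and $V_2$. So $D'(y^0)=R^+$ has $x^0$ in its interior, and $D(y^0)=(G_0\cup G_2)^+$. The function $x_2-x_1$ is $\le0$ on $C\cup G_0\cup G_2$ and equals 3 at $x^0$.

b) $b^0$ lies only in $V_1$, so $D'(b^0)=G_1^+$. The function $x_1+x_2$ is $\le0$ on $C\cup G_1$ and equals 1 at $x^1$.

c) $b^1$ lies only in $V_0$, so $D'(b^1)=F_0^+$. The function $13x_1+x_2$ is $\le98$ on $C\cup F_0$ and equals 99 at $x^2$.

The three gradients have norm less than 20. Using the symmetry we obtain
$$x^0\notin\operatorname{cl\,conv}(C\cup D(y^0)),\qquad x^{i+1}\notin\operatorname{cl\,conv}(C\cup D'(b^i))\quad\forall i,\tag{5}$$
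and (3) follows.

**Theorem 1.** For $X=Y=[-20,20]^2$ there are a Lipschitz function $\varphi_1\in\mathcal Q$ with $\|\varphi_1\|\le1$ and a nonempty open set $P$ such that every quasi-convex-concave $\psi$ with $\|\psi-\varphi_1\|<1/2$ is constant on $P$, but not on $X\times Y$. In particular $\varphi_1$ has distance at least $1/2$ from every quasi-convex-concave polynomial.

Proof. Apply lemma 2 to the restrictions of $D,D'$, with $\varphi=0$, $t=0$, $\varepsilon=1$. The function $\varphi_0$ in its proof, and hence $\varphi_1$, has values in $[-1,1]$. q.e.d.

## 4. Density of plateaus

Let $d,e\ge2$. We want to insert the example into a level set of an arbitrary function. For this we first modify the level set so that its sections are locally independent of one of the variables.

Suppose that $X$ contains the closed ball of radius $r>0$ about the origin. Choose $\sigma>0$ so small that $\sigma(|x|^2+|u|^2)<r/2$ whenever $x\in X$, $|u-x|\le r$, and put
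$$f(x):=x_2+\sigma|x|^2,\qquad k(u):=u_2-\sigma|u|^2.$$
Let $Y^*$ be $Y$ or $\mathbb R^e$, and let $A$ be a Sion set in $\mathbb R^d\times Y^*$. For $0\le c<\sigma r^2/64$ we consider the convex set
$$S_c:=\{y\in Y^*\mid k\le c\text{ on }A(y)\}=\bigcap\{A^c(u)\mid k(u)>c\}.$$

**Lemma 3.** There exist $\ell>0$ and a Sion set $\tilde A$ in $X\times Y^*$ with the following properties.

a) Every point of $\tilde A$ is within distance $r$ of $A$, and every point of its complement is within distance $r$ of the complement of $A$.

b) If $y\in S_c$, then $f<c$ on $\tilde A(y)$.

c) Let $0\in A(y)$ and $|x|<r/4$. Then $x\in\tilde A(y)$ if $f(x)<0$, and also if $f(x)<c+\ell$ and $y\notin S_c$.

Proof. Let $\omega\ge0$ be a smooth function with $\omega(x)=1$ for $|x|\le r/4$ and $\omega(x)=0$ for $|x|\ge r/2$. Choose $\ell>0$ so small that
$$\Theta(x,u):=f(x)-k(u)-\ell\,\omega(x)\omega(u)$$
is convex. For given $y$, call $u$ a *witness* for $x\in X$ iff $u\in A(y)$, $|u-x|<r$, and one of the conditions
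$$\text{(i)}\quad f(x)<k(u),\qquad\qquad\text{(ii)}\quad k(u)>c\ \text{ and }\ \Theta(x,u)<0$$
holds. Note that (i) also implies $\Theta(x,u)<0$. Let $\tilde A(y)$ be the set of points having a witness. This definition has the form (1), so $\tilde A$ is a Sion set if $\tilde A(y)$ is convex.

Let $u(0),u(1)$ be witnesses for $x(0),x(1)$, and let $u(\lambda),x(\lambda)$ be the linear interpolants, $0\le\lambda\le1$. If both witnesses satisfy (i), or both satisfy (ii), then $u(\lambda)$ is a witness for $x(\lambda)$. Otherwise we may assume
$$f(x(0))<k(u(0))\le c<k(u(1)).$$
By concavity of $k$ there is $\mu\in[0,1[$ with $k(u(\mu))=c$ and $k(u(\lambda))>c$ for $\lambda>\mu$. By convexity $\Theta(x(\lambda),u(\lambda))<0$ for all $\lambda$. So $u(\lambda)$ is a witness for $x(\lambda)$ if $\lambda>\mu$. For $\lambda\le\mu$ there are three cases.

1) If $\omega(x(\lambda))=0$, then (i) holds at $\lambda$.

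2) If $\omega(u(\mu))=0$, then (i) holds at $0$ and at $\mu$, hence at $\lambda$.

3) Otherwise $|x(\lambda)-u(\mu)|<r$. The convex function $\Theta(\cdot,u(\mu))$ is negative at $x(0)$ and at $x(\mu)$, hence at $x(\lambda)$. So $u(\mu')$ is a witness of type (ii) for $x(\lambda)$ when $\mu'$ is slightly larger than $\mu$.

Thus $\tilde A$ is a Sion set.

The first part of a) is clear. For the second part let $x\notin\tilde A(y)$, and let $u$ arise from $x$ by adding $r/2$ to the second coordinate. Then (i) holds by the choice of $\sigma$, so $u\notin A(y)$. Under the assumption of b) every witness is of type (i), whence $f(x)<k(u)\le c$.

In c), if $f(x)<0$, then $u=0$ is a witness. If $y\notin S_c$, take $u\in A(y)$ with $k(u)>c$. We may assume $|u|\le r/4$. For otherwise we choose $\lambda<1/2$ with $|\lambda u|=r/8$; then $\lambda u\in A(y)$ and
$$k(\lambda u)=\lambda k(u)+\sigma\lambda(1-\lambda)|u|^2\ge\sigma r^2/64>c.$$
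Now $f(x)<c+\ell$ gives $\Theta(x,u)=f(x)-k(u)-\ell<0$, so $u$ is a witness. q.e.d.

**Theorem 2.** Let $d,e\ge2$. For every nonempty open set $O\subset X\times Y$, the functions having a plateau inside $O$ contain a dense open subset of $\mathcal Q$. The typical $\varphi\in\mathcal Q$ is locally constant on a dense open subset of $X\times Y$.

Proof. The second assertion follows from the first by letting $O$ run through a countable base. We may assume that $O=O_1\times O_2$ is a product of open balls in the interior of $X\times Y$. Let $\mathcal U\subset\mathcal Q$ be open and nonempty. We must find a nonempty open subset of $\mathcal U$ all of whose members have a plateau inside $O$.

If all members of $\mathcal U$ are constant on $O$, we are done. Otherwise take $\varphi\in\mathcal U$ which is not constant on $O$. By lemma 1 we may assume that $\varphi$ is quasi-convex-concave on the whole space, with a Lipschitz constant $\Lambda$. Choose $\varepsilon>0$ such that the ball of radius $4\varepsilon$ about $\varphi$ in $\mathcal Q$ lies in $\mathcal U$. By lemma 2 it suffices to find two nested Sion sets which fit within $\varepsilon$ at some level and have a closed staircase with $(x^0,y^0)\in O$. We shall apply lemma 3 at most twice, each time with $r\le\varepsilon/(2\Lambda)$ and with the ball of radius $r$ inside $O_1$.

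*Step 1.* We claim that, possibly after exchanging the variables and applying a rigid motion to $x$, there are a level $t$, a Sion set $A$ in $\mathbb R^d\times Y$ fitting within $\varepsilon/2$, and a nonempty open set $W\subset O_2$ such that $0\in O_1$ and
$$0\in A(y)\subset\{x\mid x_2\le0\}\qquad\forall y\in W.\tag{6}$$

We may assume that $\varphi(\cdot,\bar y)$ is not constant on $O_1$ for some $\bar y\in O_2$. Take $t$ strictly between two of its values there, and let $A:=\{\varphi\le t\}\subset\mathbb R^d\times\mathbb R^e$. The closed convex set $A(\bar y)$ has a boundary point in $O_1$. Choose coordinates so that this point is $0$ and $A(\bar y)\subset\{x_2\le0\}$. Since $\bar y\notin A^c(0)$, some open half-space with $\bar y$ on its boundary misses $A^c(0)$. Let $W$ be its intersection with $O_2$. Then $0\in A(y)$ for $y\in W$.

For $c>0$ we have $\varphi(\cdot,\bar y)>t$ on the compact set $\{k\ge c\}$. Hence $S_c$ contains a neighbourhood of $\bar y$, and so it meets $W$.

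Suppose that $W\subset S_c$ for all $c\in\,]0,\sigma r^2/64[$. For $y\in W$ and $u\in A(y)$ we then have $k(\lambda u)\le0$ for $0<\lambda\le1$, which gives $u_2\le0$. So the restriction of $A$ to $\mathbb R^d\times Y$ satisfies (6).

Otherwise, for some such $c$ the open convex set $W$ contains a boundary point $\hat y$ of $S_c$. Apply lemma 3 with this $c$ and $Y^*=\mathbb R^e$. For all $x$ in the nonempty open set
$$W':=\{x\mid |x|<r/4,\ c<f(x)<c+\ell\}\subset O_1,$$
parts b) and c) give $\tilde A^c(x)\cap W=S_c\cap W$. Replace all sections $\tilde A^c(x)$, $x\in X$, by their closures. The result is a Sion set which fits within $\varepsilon/2$. For $x\in W'$ the new sections contain $\hat y$. Near $\hat y$, and hence everywhere, they lie in one fixed half-space supporting $S_c$ at $\hat y$. This is (6) with the variables exchanged.

*Step 2.* Let $A$ satisfy (6). The open set $W$ misses the convex set $A^c(0)$. So we can choose coordinates for $y$, and $\gamma>0$, such that $0\in W$ and
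$$0\in A(y)\qquad\forall y\in V:=\{y\in Y\mid y_2<\gamma\}.$$
We shrink $W$ so that $W\subset V$. Apply lemma 3 with $c=0$ and $Y^*=Y$. The set $E:=\{f<0\}$ is an open ball with $0$ on its boundary. Let $N$ be an open ball about $0$ on which $|x|<r/4$ and $f<\ell$. By b) and c), every $y\in V$ satisfies
$$N\subset\tilde A(y)\qquad\text{or}\qquad E\cap N\subset\tilde A(y)\subset E.\tag{7}$$
For $y\in W$ the second alternative holds, since $W\subset S_0$ by (6).

*Step 3.* For $\delta>0$ define affine bijections of $\mathbb R^d$ and $\mathbb R^e$ by
$$Tx:=(\delta x_1,\ \delta^2(x_2+J),\ \delta x_3,\dots,\delta x_d),\qquad T'y:=(\delta y_1,\ \delta^2y_2,\ y_3,\dots,y_e),$$
where $J:=169/(4\sigma)$. If $Tx\in E$, then $x_2<-J-\sigma x_1^2\le-13|x_1|$. Hence
$$E\subset T(C\times\mathbb R^{d-2}).\tag{8}$$
For $G\subset R^+$ put $G^\square:=T(G\times[-1,1]^{d-2})$ and
$$\hat G:=\bigcup_{z\in G^\square}\operatorname{conv}(E\cup\{z\})\setminus E.$$
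The operation $G\mapsto\hat G$ commutes with unions, and for convex $G$ we have $E\cup\hat G=\operatorname{conv}(E\cup G^\square)$. For each of the five half-planes $U$ in (4) put $\hat U:=Y\cap T'(U\times\mathbb R^{e-2})$. We transfer the points of the example by appending zero coordinates and applying $T$ or $T'$.

Choose $\delta$ so small that the following conditions hold.

1) All sets $G^\square$ and $\hat G$ lie in $N$. This is possible because $E$ is a ball and $G^\square$ shrinks to its boundary point $0$.

2) All sets $\hat U$ lie in $V$. This is possible because $y_2$ has a positive coefficient in each $U$. So $\hat U$ has the form $\{y\in Y\mid y_2\le\alpha\delta y_1+\beta\delta^2\}$ with fixed $\alpha,\beta$, and $Y$ is bounded.

3) The transferred points $y^i,b^i$ lie in $W$.

Let $B$ be the union of $\tilde A$ with the sets $\hat G\times\hat U$, where $G\times U$ runs through the products which make up $D$ in (4). Define $B'\supset B$ in the same way from $D'$.

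We show that $B$ is a Sion set; the same argument applies to $B'$. The section $B^c(x)$ is the intersection of $\tilde A^c(x)$ with half-spaces. The section $B(y)$ equals $\tilde A(y)\cup\hat G$, where $G$ is a section of $D$ and therefore convex. It can differ from $\tilde A(y)$ only if $y\in V$ and the second alternative in (7) holds. In that case a segment with endpoints in $B(y)$ lies in the convex set $E\cup\hat G$. Let $I$ be its intersection with $E$, assumed nonempty. Each end of the interval $I$ is either an endpoint of the segment lying in $\tilde A(y)$, or a point of $\hat G\subset N$. Near an end of the second kind, $I$ lies in $E\cap N\subset\tilde A(y)$. Since $\tilde A(y)$ is convex, it contains $I$. So the segment lies in $B(y)$.

The set $\tilde A$ fits within $\varepsilon$ by lemma 3a). Every added point $(x,y)$ has $|x|<r$ and $(0,y)\in A$, hence $\varphi(x,y)\le t+\varepsilon$. So $B$ and $B'$ fit within $\varepsilon$.

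Finally let $y\in W$, and let $G$ be the corresponding section of $D$. From (7) and (8) we obtain
$$G^\square\subset B(y)\subset T\big(\operatorname{conv}(C\cup G)\times\mathbb R^{d-2}\big),$$
and likewise for $B'$ and $D'$. The left inclusion carries over the two interior conditions in (3). The right inclusion, together with (5), gives the two exterior conditions. Condition (2) is affinely invariant. Hence the transferred points form a closed staircase for $(B,B')$, with $(x^0,y^0)\in N\times W\subset O$. q.e.d.

## 5. Unimodality

In this section $d,e\ge1$ are arbitrary. Hypothesis (H4) of [6] is

(U) For every $x\in X$ the function $\varphi(x,\cdot)$ has exactly one maximizer in $Y$.

We need the one-variable approximation mentioned in the introduction. It is essentially known [3, 5], and we include a proof of the form which we use.

**Lemma 4.** Let $M$ be continuous and quasiconvex on a convex body $X\subset\mathbb R^d$, and let $\varepsilon>0$. Then there are a smooth function $h$ on $\mathbb R^d$ with positive definite Hessian and an increasing homeomorphism $g$ of $\mathbb R$ such that $M-\varepsilon\le g\circ h<M$ on $X$.

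Proof. Let $\delta:=\varepsilon/5$ and $C_j:=\{M\le\min M+j\delta\}$, so that $C_n=X$ for some $n$. Choose $c_0,\dots,c_{n-1}>0$ successively such that
$$c_j\operatorname{dist}(x,C_j)\ge1+\max_X\sum_{i<j}c_i\operatorname{dist}(\cdot,C_i)\qquad\forall x\in X\setminus C_{j+1}.$$
The function $h_0:=\sum_jc_j\operatorname{dist}(\cdot,C_j)$ is convex. If $M(x')>M(x)+2\delta$ and $j$ is the least index with $x\in C_j$, then $x'\notin C_{j+1}$, and so $h_0(x')\ge h_0(x)+1$. Mollify $h_0$ and add a small multiple of $|x|^2$, to obtain $h$ with $|h-h_0|<1/2$ on $X$. Then $h(x')\le h(x)$ implies $M(x')\le M(x)+2\delta$.

For $s\ge\min_Xh$ let $g_0(s):=\max\{M(x)\mid x\in X,\ h(x)\le s\}$, and extend $g_0$ to the left as a constant. It is nondecreasing, and right continuous by compactness. Left continuity follows by moving a maximizing point slightly towards the minimizer of $h$ on $X$. We have $M\le g_0\circ h\le M+2\delta$. Take $g(s):=g_0(s)-4\delta+\delta's$ with $\delta'>0$ and $\delta'\max_X|h|\le\delta$. q.e.d.

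Next we cut off the top of each function $\varphi(x,\cdot)$.

**Lemma 5.** Let $\varphi\in\mathcal Q$ and $\varepsilon>0$. Then there are $g,h$ with the regularity stated in lemma 4, a function $\chi\in\mathcal Q$, a smooth map $\eta$ from a neighbourhood of $X$ into $Y$, and $\delta>0$, such that $\|g\circ\chi-\varphi\|\le2\varepsilon$ and, on $X\times Y$,
$$\chi(x,y)\le h(x),\quad\text{with equality if }|y-\eta(x)|<2\delta.\tag{9}$$

Proof. By lemma 1, at the cost of an error $\varepsilon$, we may assume that $\varphi$ is given on $X^+\times Y$, where $X^+$ is a convex body containing $X$ in its interior. Apply lemma 4 to $M$ on $X^+$, and put $p:=g^{-1}\circ\varphi$. Then $\max_Yp(x,\cdot)>h(x)$ on $X^+$. Define
$$\chi(x,y):=\min\Big\{p(x,y),\ h(x),\ \min_{u,u'\in X^+,\ x\in[u,u']}\max\{p(u,y),h(u')\}\Big\}.$$
The set $\{\chi(\cdot,y)<t\}$ is the convex hull of $\{p(\cdot,y)<t\}\cup\{h<t\}$, all sets being taken in $X^+$. So $\chi(\cdot,y)$ is the greatest quasiconvex minorant of $\min\{p(\cdot,y),h\}$. Since $g^{-1}(\varphi(\cdot,y)-\varepsilon)$ is such a minorant, we have $\varphi-\varepsilon\le g\circ\chi\le\varphi$.

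As an infimum of quasiconcave functions, $\chi(x,\cdot)$ is quasiconcave. It is continuous, uniformly in $x$. By compactness $\chi(\cdot,y)$ is lower semicontinuous. At $x\in\operatorname{int}X^+$ it is also upper semicontinuous: contract the segment $[u,u']$ slightly towards $x$, so that it lies in the interior, and then translate it. Hence the restriction of $\chi$ belongs to $\mathcal Q$.

For $x\in X^+$ let
$$K(x):=\{u\in X^+\mid\langle\nabla h(x),u-x\rangle\ge0\},\qquad\Gamma(x):=\{y\in Y\mid\min_{u\in K(x)}p(u,y)>h(x)\}.$$
The set $\Gamma(x)$ is convex. On $K(x)$ we have $\max_Yp(u,\cdot)>h(u)\ge h(x)$, so $\Gamma(x)\neq\emptyset$ by Sion's theorem on $K(x)\times Y$. Since $K$ has a closed graph, the minimum is lower semicontinuous, and the graph of $\Gamma$ is open in $X^+\times Y$. If $y\in\Gamma(x)$, then $\{p(\cdot,y)<h(x)\}$ and $\{h<h(x)\}$ both lie in the convex set $X^+\setminus K(x)$, which does not contain $x$. Therefore $\chi(x,y)=h(x)$.

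Cover $X$ by finitely many open sets on each of which $\Gamma$ has a constant selection. A smooth partition of unity combines these into a smooth selection $\eta$ near $X$. Its graph over $X$ is compact, so (9) holds for small $\delta$. q.e.d.

**Theorem 3.** The typical $\varphi\in\mathcal Q$ satisfies (U), has for each $y$ a unique minimizer in $x$, and has a unique saddle point. If $d=1$ or $e=1$, then the typical $\varphi\in\mathcal Q$ has no plateau.

Proof. Take the objects of lemma 5. Let $\beta$ be smooth near $X\times Y$, and locally constant in $x$ wherever $|y-\eta(x)|>\delta$. Let $\tau>0$ be so small that $h+\tau\beta(\cdot,y)$ has a positive definite Hessian on $X$ for all $y\in Y$. We claim that $\chi+\tau\beta$ is quasiconvex in $x$.

Otherwise there are $y$ and a segment in $X$ on which $(\chi+\tau\beta)(\cdot,y)$ attains its maximum at neither endpoint. Let $I$ be a component of the set of maximizers. No point of $I$ satisfies $|y-\eta(x)|<2\delta$, because near such a point the function is strictly convex by (9). So $\beta(\cdot,y)$ is constant on a neighbourhood of $I$ in the segment. This neighbourhood contains non-maximizers on both sides of $I$, which contradicts the quasiconvexity of $\chi(\cdot,y)$.

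Let $b$ be smooth, with $b'<0$ on $[0,\delta^2[$ and $b=0$ on $[\delta^2,\infty[$, and take $\beta(x,y):=b(|y-\eta(x)|^2)$. By (9), the upper level sets of $(\chi+\tau\beta)(x,\cdot)$ at levels $\le h(x)$ are those of $\chi(x,\cdot)$. At higher levels they are empty or intersections of $Y$ with balls about $\eta(x)$. Hence $g\circ(\chi+\tau\beta)$ belongs to $\mathcal Q$, and $\eta(x)$ is its only maximizer in $y$. Letting $\tau$ and $\varepsilon$ tend to zero, we see that (U) holds on a dense set.

For each $n$, the functions for which some $\varphi(x,\cdot)$ has two maximizers at distance $\ge1/n$ form a closed set. So (U) is typical. Exchanging the variables gives the statement on minimizers. The set of saddle points is a product set, so the two properties together make it a singleton.

Now let $e=1$. Choose a smooth function $\kappa(s)$ which equals $1$ for $s\le-2\delta/3$, $0$ for $|s|\le\delta/3$, and $-1$ for $s\ge2\delta/3$. With $s:=y-\eta(x)$ take
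$$\beta(x,y):=\kappa(s)\,y+L\,b(s^2).$$
This function is locally constant in $x$ for $|s|>\delta$. For large $L$ its derivative with respect to $y$, namely $\kappa'(s)y+\kappa(s)+2Ls\,b'(s^2)$, has the sign of $-s$ throughout $X\times Y$. The function $\chi(x,\cdot)$ is nondecreasing up to $\eta(x)$ and nonincreasing afterwards. So for small $\tau$ the function $g\circ(\chi+\tau\beta)$ belongs to $\mathcal Q$ and is strictly monotone in $y$ on each side of $\eta(x)$.

The functions for which some $\varphi(x,\cdot)$ is constant on an interval of length $1/n$ form a closed set, and we have shown that its complement is dense. Hence the typical function has no plateau. The case $d=1$ follows by exchanging the variables. q.e.d.

## 6. Consequences for the decomposition method

As in [6] we put $Z:=X\times Y$ and
$$\Phi(z,\zeta):=\varphi(x,\eta)-\varphi(\xi,y),\qquad z=(x,y),\ \zeta=(\xi,\eta).$$
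The subprogram of the general scheme minimizes $(\Phi+H)(\cdot,\zeta)$ over $Z$, where $H$ is the regularizing function and $\zeta$ is the current iteration point. Hypothesis (H3)c) of [6] is

(R) If $\zeta\in Z$ and $(\Phi+H)(z,\zeta)\ge0$ for all $z\in Z$, then $\zeta$ is a saddle point.

The variant with deletion of auxiliary points, taken without regularization, starts from arbitrary $\xi^0,x^0\in X$ and runs as follows:
$$(\xi^n,\eta^n)\text{ is a saddle point on }[\xi^{n-1},x^{n-1}]\times Y,\qquad x^n\text{ minimizes }\varphi(\cdot,\eta^n)\text{ on }X.\tag{10}$$

**Theorem 4.** a) For the typical $\varphi\in\mathcal Q$, every sequence $(\xi^n,\eta^n)$ generated by (10) converges to the unique saddle point.

b) Let $d,e\ge2$, and let $H:Z\times Z\to[0,+\infty]$ be a fixed lower semicontinuous function which vanishes exactly on the diagonal. Then the functions satisfying (R) are nowhere dense in $\mathcal Q$. So are the functions for which, for all $y$, every local minimum of $\varphi(\cdot,y)$ is global.

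Proof. a) By [6, theorem 2], under (H) and (U) every cluster point of (10) is a saddle point. The assertion follows from theorem 3 and compactness.

b) Let $\varphi\in\mathcal Q$ have the saddle value $v$, and let $\varepsilon>0$. Choose cubes $X'\subset X$ and $Y'\subset Y$ on which $M\le v+\varepsilon$ and $m\ge v-\varepsilon$, respectively. Put
$$\bar\varphi:=v+\operatorname{sign}(\varphi-v)\max\{|\varphi-v|-\varepsilon,\,0\}.$$
Then $\bar\varphi\in\mathcal Q$ and $\|\bar\varphi-\varphi\|\le\varepsilon$. Moreover $\bar\varphi\le v$ on $X'\times Y$ and $\bar\varphi\ge v$ on $X\times Y'$. Define $B$ by
$$B(y):=\operatorname{conv}\big(X'\cup\{x\mid\bar\varphi(x,y)<v\}\big).$$
For $x\in X'$ the section $B^c(x)$ is empty. For $x\notin X'$ it is the intersection of the convex sets $\{\bar\varphi(u,\cdot)\ge v\}$ over all $u\in X$ with $x\in\operatorname{conv}(X'\cup\{u\})$. So $B$ is a Sion set, and $B(y)=X'$ for $y\in Y'$. Consequently $B$ remains a Sion set if its part $X'\times Y'$ is replaced by any Sion set of $X'\times Y'$.

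Identify the cubes with $[-20,20]^d$ and $[-20,20]^e$, and make this replacement with the sets $D$ and $D'$ of (4), acting on the first two coordinates of $x$ and of $y$. We obtain Sion sets
$$\{\bar\varphi<v\}\subset A\subset A'\subset\{\bar\varphi\le v\}$$
having a closed staircase with $\zeta:=(x^0,y^0)\in X'\times Y'$. For $\bar\varphi$ and the level $v$ they fit within every $\varepsilon'>0$.

Let $P$ be the neighbourhood from lemma 2, which does not depend on $\varepsilon'$. On the compact set $Z\setminus P$ the function $H(\cdot,\zeta)$ has a positive lower bound. Choose $\varepsilon'\le\varepsilon$ so that $8\varepsilon'$ is below this bound. Lemma 2 gives a nonempty open set of functions $\psi\in\mathcal Q$ with $\|\psi-\bar\varphi\|<4\varepsilon'$ which are constant on $P$ and satisfy $\psi(a^0,y^0)<\psi(x^0,y^0)$.

For these functions $x^0$ is a non-global local minimizer of $\psi(\cdot,y^0)$, and $\zeta$ is not a saddle point. But the function $\Phi$ formed with $\psi$ satisfies $\Phi(z,\zeta)=0$ for $z\in P$ and $\Phi(z,\zeta)>-8\varepsilon'$ for all $z\in Z$. Hence $(\Phi+H)(\cdot,\zeta)\ge0$, and (R) fails. Since $\|\psi-\varphi\|<5\varepsilon$, both assertions follow. q.e.d.

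**Remark.** For $d,e\ge2$, theorem 2 also shows that the polynomials, the real-analytic functions, and the functions which are strictly quasiconvex in $x$ or strictly quasiconcave in $y$ are nowhere dense in $\mathcal Q$. Apart from the constants none of them has a plateau, and the constants form a closed set with empty interior. A plateau does not prevent a function from being $C^\infty$, and we leave open whether the $C^\infty$ functions are dense in $\mathcal Q$.
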